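# Strong convergence of a hybrid method for uniformly $k$-Lipschitzian mappings with $k<\pi/2$ in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the hybrid method of Nakajo and Takahashi to uniformly $k$-Lipschitzian self-mappings of a closed convex subset of a Hilbert space which have a bounded orbit. The fixed point set of such a mapping need not be convex. For $k<\sqrt2$, a scheme which adds one half-space at each step converges strongly to a fixed point. For $k<\pi/2$, the same holds when closed convex hulls of orbit averages are added to the constraints, and the bound $\pi/2$ is sharp. For $k=1$, the limit is the fixed point nearest to the starting point. The results hold under corresponding bounds on the mean squares of the Lipschitz constants, and also for one-parameter semigroups.

*Keywords:* Uniformly Lipschitzian mapping; Lipschitzian semigroup; Strong convergence; Hybrid method; Shrinking projection

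## 1. Introduction

Consider a mapping $T$ of a nonempty closed convex subset $C$ of a real Hilbert space $H$ into itself, with fixed point set $F(T)$. It is called uniformly $k$-Lipschitzian [4] if $\|T^mx-T^my\|\le k\|x-y\|$ for all $x,y\in C$ and all positive integers $m$. The case $k=1$ is that of nonexpansive mappings. Following Solodov and Svaiter [14] (see also Haugazeau [5]), Nakajo and Takahashi [12] studied the iteration

$$
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C\mid \|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C\mid (x_n-z,x_0-x_n)\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{cases}\tag{1}
$$

where $x_0\in C$, $0\le\alpha_n\le\alpha<1$ and $P$ denotes the metric projection. They proved that $x_n\to P_{F(T)}(x_0)$ if $T$ is nonexpansive and $F(T)\ne\emptyset$. Takahashi, Takeuchi and Kubota [15] gave a variant with shrinking sets. Kim and Xu [7] treated mappings and semigroups whose Lipschitz constants tend to $1$; see also [13]. Bauschke, Chen and Wang [2] treated quasi-nonexpansive mappings without demiclosedness. In all these results the fixed point set is convex.

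Fixed points exist under much weaker conditions. For bounded $C$, Lifshitz [8] obtained one when $k<\sqrt2$; see [6,11,18] for semigroups. Recently, Ma [9] reached $k<\pi/2$, which is optimal by an example of Baillon [1]; see also [19] and the earlier special case of Tingley [16]. These proofs use a whole infinite orbit, or an invariant mean, at each step. We know of no strong convergence theorem of hybrid type which covers all uniformly $k$-Lipschitzian mappings for even one $k>1$.

There is a simple obstacle. On $\mathbf R^2$, the mapping $T(s,t)=(s,\varepsilon|s|)$ with $\varepsilon>0$ is uniformly $\sqrt{1+\varepsilon^2}$-Lipschitzian. The point $x_0=(0,1)$ is not fixed, but it is the midpoint of two fixed points. So a method which projects $x_0$ onto convex sets containing $F(T)$ never moves.

We overcome this by making the cuts in $H\times\mathbf R$. Put $\widehat C=\{(z,s)\mid z\in C,\ s\ge\|z\|^2\}$. For $\xi=(z,s)\in\widehat C$ and $x\in H$, put

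$$
c(\xi)=z,\qquad V(\xi)=s-\|z\|^2,\qquad D(x,\xi)=\|x-z\|^2+V(\xi).
$$

Then $D(x,\cdot)$ is affine. For a nonempty closed convex set $E\subset\widehat C$, let $\Pi_E(x)$ be the minimizer of $V(\xi)+2\|x-c(\xi)\|^2$ over $E$. With $k_m$ a Lipschitz constant of $T^m$, we study the scheme

$$
\begin{cases}
x_0\in C,\quad C_0=\widehat C,\quad u_{n,0}=x_0,\\
\xi_{n,j}=\Pi_{C_n\cap Q_n}(u_{n,j-1}),\quad u_{n,j}=c(\xi_{n,j})\qquad(1\le j\le n+1),\\
w_n=u_{n,j_n},\quad y_n=T^{m_n}w_n,\\
C_{n+1}=\{\xi\in C_n\mid D(y_n,\xi)\le k_{m_n}^2D(w_n,\xi)\},\\
x_{n+1}=u_{n,l_n}
\end{cases}\tag{2}
$$

for $n=0,1,2,\dots$. The indices $j_n,m_n,l_n$ and the sets $Q_n$ are specified in Section 3.

Suppose that $T$ is uniformly $k$-Lipschitzian and has a bounded orbit. We prove that $\{x_n\}$ converges strongly to a fixed point in two cases.

- If $k<\sqrt2$, we may take $Q_n=\widehat C$. Each step then uses one value of a power of $T$ and solves finitely many convex problems over $\widehat C$ with finitely many linear constraints.
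- If $k<\pi/2$, we take for $Q_n$ a closed convex hull of orbit averages. As in the method of Matsushita and Takahashi [10], this hull has infinitely many generators. We therefore also give a search procedure for this range which uses finitely many values of $T$ at each step.

The distance from $x_0$ to the limit of (2) is at most an explicit multiple of $\operatorname{dist}(x_0,F(T))$. The multiple is $1$ when $k=1$, so the conclusion of [12] is recovered. The bound $\pi/2$ cannot be improved even if $F(T)\neq\emptyset$ is assumed. Section 4 contains the corresponding theorem for semigroups.

The new results are the scheme and the convergence theorems, not the existence of fixed points. The variance estimate with factor $k^2-1$ goes back to [6,11]; see also [18]. The use of a curve in an auxiliary Hilbert space to reach $\pi/2$ is due to Ma [9], and Lemmas 2.2 and 3.2 are a version of that argument for finite orbit segments.

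## 2. Preliminaries

We write $\mathbf N$ for the set of positive integers, $(\cdot,\cdot)$ for the inner product, and $\overline{\operatorname{co}}$ for the closed convex hull. The set $\widehat C$ is closed and convex in the Hilbert space $H\times\mathbf R$. For $y\in C$, put $\hat y=(y,\|y\|^2)$, so that $D(x,\hat y)=\|x-y\|^2$. Since

$$D(x,(z,s))=\|x\|^2-2(x,z)+s,$$

the function $D(x,\cdot)$ is affine and weakly continuous. We also put

$$G(x,\xi)=D(x,\xi)+\|x-c(\xi)\|^2=V(\xi)+2\|x-c(\xi)\|^2.$$

The second part of the following lemma is an analogue of a theorem of Tsukada [17] on metric projections.

**Lemma 2.1.** *Let $E\subset\widehat C$ be nonempty, closed and convex.*

(i) *For $x\in H$, the function $G(x,\cdot)$ has a unique minimizer $\xi^*=\Pi_E(x)$ on $E$, and $G(x,\xi)\ge G(x,\xi^*)+\|c(\xi)-c(\xi^*)\|^2$ for all $\xi\in E$.*

(ii) *If $\{E_n\}$ is a decreasing sequence of closed convex subsets of $\widehat C$ with intersection $E$ and $u_n\to u$, then $\Pi_{E_n}(u_n)\to\Pi_E(u)$ strongly.*

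**Proof.** (i) The function $G(x,\cdot)$ is continuous and convex, and its sublevel sets in $\widehat C$ are bounded. So it has a minimizer $\xi^*$ on $E$. For $\xi\in E$ and $0<t<1$,

$$G(x,\xi^*)\le G(x,(1-t)\xi^*+t\xi)=(1-t)G(x,\xi^*)+tG(x,\xi)-t(1-t)\|c(\xi)-c(\xi^*)\|^2.$$

Dividing by $t$ and letting $t\to0$ gives the inequality. Two minimizers thus have the same value of $c$, hence the same value of $V$, and they coincide.

(ii) Put $\xi_n=\Pi_{E_n}(u_n)$ and $\xi^*=\Pi_E(u)$. We have $G(u_n,\xi_n)\le G(u_n,\xi^*)\to G(u,\xi^*)$. Hence $\{\xi_n\}$ is bounded and $G(u_n,\xi_n)-G(u,\xi_n)\to0$. All weak cluster points of $\{\xi_n\}$ lie in $E$, and $G(u,\cdot)$ is weakly lower semicontinuous. Therefore $G(u_n,\xi_n)\to G(u,\xi^*)$. By (i),

$$\|c(\xi_n)-c(\xi^*)\|^2\le G(u_n,\xi^*)-G(u_n,\xi_n)\to0.$$

It follows that $V(\xi_n)\to V(\xi^*)$, and so $\xi_n\to\xi^*$. □

**Lemma 2.2.** *Let $g$ be an $L$-Lipschitz mapping of $[0,1]$ into a real Hilbert space, with $\|g(t)\|\ge r>0$ for all $t$. Put $e=g(0)/\|g(0)\|$. Then*

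$$\frac{\pi^2r^2}{4}\le L^2+\pi r\,(e,g(1)).$$

**Proof.** The curve $rg(t)/\|g(t)\|$ is the metric projection of $g(t)$ onto the ball of radius $r$ about $0$, so it is $L$-Lipschitz. A curve on a sphere is at least as long as a shortest great-circle arc between its ends. Hence the angle $\varphi(t)$ between $e$ and $g(t)$ satisfies $r\varphi(t)\le Lt$.

Suppose that $\varphi=\varphi(1)\le\pi/2$. The function $t^2+\pi\cos t$ is nonincreasing on $[0,\pi/2]$, because $\sin t\ge2t/\pi$ there. Thus

$$L^2+\pi r(e,g(1))\ge r^2(\varphi^2+\pi\cos\varphi)\ge\pi^2r^2/4.$$

If $\varphi>\pi/2$, choose $t_0$ with $(e,g(t_0))=0$. Then $Lt_0\ge\pi r/2$ and $L(1-t_0)\ge-(e,g(1))>0$. Adding these inequalities and squaring gives the assertion. □

## 3. Strong convergence theorems for Lipschitzian mappings

In this section, $T:C\to C$ has a bounded orbit and satisfies

$$\|T^mx-T^my\|\le k_m\|x-y\|\qquad(x,y\in C,\ m\ge0),$$

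where $k_0=1$ and $1\le k_m<\infty$. Put

$$\kappa_N=\frac1N\sum_{m=0}^{N-1}k_m^2,\qquad \kappa=\liminf_{N\to\infty}\kappa_N.$$

If $T$ is uniformly $k$-Lipschitzian with $k\ge1$, we can take $\kappa=k^2$. If $k_m\to1$, then $\kappa=1$. Define

$$\mu_N(y)=\frac1N\sum_{i=0}^{N-1}\widehat{T^iy},\qquad A_n=\overline{\operatorname{co}}\{\mu_N(y)\mid y\in C,\ N>n\},\qquad A=\bigcap_{n\ge0}A_n,$$

$$K=\{\xi\in\widehat C\mid D(T^mw,\xi)\le k_m^2D(w,\xi)\text{ for all }w\in C,\ m\in\mathbf N\}.$$

Note that $D(x,\mu_N(y))=\frac1N\sum_{i<N}\|x-T^iy\|^2$, and that $\hat q\in K\cap A$ for every $q\in F(T)$. We assume one of the following.

- **(a)** $\kappa<2$ and $Q_n=\widehat C$ for all $n$. In this case put $\theta=\kappa-1$.
- **(b)** $\kappa<\pi^2/4$ and $Q_n=A_n$ for all $n$. In this case put $\theta=\min\{\kappa-1,\,4\kappa/\pi^2\}$.

In both cases $0\le\theta<1$. Put

$$\Lambda=\frac{1+\theta}{1-\theta},\qquad\gamma=1-\Lambda^{-2},$$

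and fix $a\in(\gamma,1)$. Let $\{(j_n,m_n)\}_{n\ge0}$ be a sequence in $\mathbf N\times\mathbf N$, with $j_n\le n+1$, in which every pair occurs infinitely often. Let $l_n$ be the least $j\in\{1,\dots,n\}$ such that

$$V(\xi_{n,j+1})\ge aV(\xi_{n,j}),$$

and let $l_n=n+1$ if there is no such $j$. This completes the description of (2).

**Lemma 3.1.** *Let $u\in C$, $v_\nu\in C$ and $N_\nu\to\infty$, and suppose that $\limsup_\nu D(u,\mu_{N_\nu}(v_\nu))\le R<\infty$. Then there is $\eta\in K\cap A$ with $D(u,\eta)\le R$.*

**Proof.** Put $\Delta_\nu=D(u,\mu_{N_\nu}(v_\nu))$. There is an integer $0\le i<\sqrt{N_\nu}$ with $\|T^iv_\nu-u\|^2\le\sqrt{N_\nu}\,\Delta_\nu$. Replacing $(v_\nu,N_\nu)$ by $(T^iv_\nu,N_\nu-i)$ multiplies $\Delta_\nu$ by at most $N_\nu/(N_\nu-i)$, which tends to $1$. So we may assume that $\|v_\nu-u\|^2/N_\nu\to0$. Then $\|T^lv_\nu\|^2/N_\nu\to0$ for each fixed $l$.

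The sequence $\{\mu_{N_\nu}(v_\nu)\}$ is bounded. Let $\eta$ be a weak cluster point of it. Then $\eta\in A$ and $D(u,\eta)\le R$. For $w\in C$, $m\in\mathbf N$ and $N_\nu>m$, we have

$$D(T^mw,\mu_{N_\nu}(v_\nu))\le\frac1{N_\nu}\sum_{l<m}\|T^mw-T^lv_\nu\|^2+k_m^2D(w,\mu_{N_\nu}(v_\nu)).$$

The first term on the right tends to $0$. Hence $\eta\in K$. □

**Lemma 3.2.** *Let $\xi\in A$ and $z=c(\xi)$. Then there is $\eta\in K\cap A$ with $D(z,\eta)\le(4\kappa/\pi^2)V(\xi)$.*

**Proof.** Fix $N$ and put $r^2=\inf_{w\in C}D(z,\mu_N(w))$, where $r\ge0$. We show that

$$\pi^2r^2/4\le\kappa_NV(\xi).\tag{3}$$

The lemma then follows from Lemma 3.1, by choosing almost minimizing points $w$ along a sequence of integers $N$ for which $\kappa_N\to\kappa$.

We may assume that $r>0$. Give $H^N$ the inner product $\frac1N\sum_{i<N}(f_i,g_i)$. The mapping $\Phi(w)=(T^iw-z)_{0\le i<N}$ is $\sqrt{\kappa_N}$-Lipschitz on $C$, and $\|\Phi(w)\|\ge r$. Put $(e_i)_{i<N}=\Phi(z)/\|\Phi(z)\|$ and $\bar e=\frac1N\sum_{i<N}e_i$. Lemma 2.2, applied to $g(t)=\Phi(z+t(w-z))$, gives

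$$\frac{\pi^2r^2}4\le\kappa_N\|w-z\|^2+\frac{\pi r}N\sum_{i<N}(e_i,T^iw-z)\qquad(w\in C).\tag{4}$$

Let $y\in C$ and $M>n\ge N$. Put $\zeta=\mu_M(y)$ and $\Delta=D(z,\zeta)$. For $0\le i<N$,

$$\sum_{j<M}T^{i+j}y-Mc(\zeta)=\sum_{l<i}(T^{M+l}y-T^ly).\tag{5}$$

For $0\le l<N$, both $T^ly$ and $T^{M-N+l}y$ are within $\sqrt{M\Delta}$ of $z$. Moreover,

$$\|T^{M+l}y-z\|\le k_N\|T^{M-N+l}y-z\|+\|T^Nz-z\|.$$

So the norm of (5) is at most $B\sqrt M(1+\Delta)$, where $B=N(1+k_N+\|T^Nz-z\|)$ is independent of $y$ and $M$. We average (4) over $w=T^jy$, $0\le j<M$, and use $\frac1N\sum_{i<N}\|e_i\|\le1$. This gives

$$\frac{\pi^2r^2}4\le\kappa_ND(z,\zeta)+\pi r(\bar e,c(\zeta)-z)+\frac{\pi rB}{\sqrt n}\bigl(1+D(z,\zeta)\bigr).\tag{6}$$

The right side is a continuous affine function of $\zeta$. Hence (6) holds for every $\zeta\in A_n$, and in particular for $\zeta=\xi$. Since $c(\xi)=z$ and $D(z,\xi)=V(\xi)$, letting $n\to\infty$ yields (3). □

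**Lemma 3.3.** *The scheme (2) is well defined, and $E=\bigcap_n(C_n\cap Q_n)$ contains the nonempty set $K\cap A$. Define*

$$u_0=x_0,\qquad\xi_j=\Pi_E(u_{j-1}),\qquad u_j=c(\xi_j),\qquad V_j=V(\xi_j)\qquad(j\in\mathbf N).$$

*Then $\xi_{n,j}\to\xi_j$ as $n\to\infty$ for each $j\in\mathbf N$, and*

$$\|T^mu_j-u_j\|^2\le(k_m^2-1)V_j\qquad(j\in\mathbf N,\ m\ge0).\tag{7}$$

**Proof.** Lemma 3.1, applied to a bounded orbit, shows that $K\cap A\ne\emptyset$. Each cut in (2) is a continuous affine inequality which holds on $K$. By induction, the sets $C_n\cap Q_n$ are closed, convex and decreasing, and they contain $K\cap A$. So (2) is well defined. The convergence $\xi_{n,j}\to\xi_j$ follows from Lemma 2.1(ii) by induction on $j$.

Fix $j,m\in\mathbf N$. There are infinitely many $n$ with $(j_n,m_n)=(j,m)$. For these $n$, the inclusion $\xi_j\in C_{n+1}$ gives

$$D(T^mu_{n,j},\xi_j)\le k_m^2D(u_{n,j},\xi_j).$$

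In the limit, $\|T^mu_j-u_j\|^2+V_j\le k_m^2V_j$. This is (7); the case $m=0$ is trivial. □

**Lemma 3.4.** *For every $j\in\mathbf N$, we have $V_{j+1}+2\|u_{j+1}-u_j\|^2\le\gamma V_j$.*

**Proof.** By (7), $D(u_j,\mu_N(u_j))\le(\kappa_N-1)V_j$ for all $N$. So Lemma 3.1 gives a point $\eta\in K\cap A$ with $D(u_j,\eta)\le(\kappa-1)V_j$. In case (b) we have $\xi_j\in A$, and Lemma 3.2 is also available. In either case there is $\eta\in E$ with

$$\|u_j-c(\eta)\|^2\le D(u_j,\eta)\le\theta V_j.$$

Put $\lambda=1/\Lambda\in(0,1]$ and $\zeta=\lambda\eta+(1-\lambda)\xi_j\in E$. Since $1-\theta=\lambda(1+\theta)$, we obtain

$$
\begin{aligned}
G(u_j,\xi_{j+1})\le G(u_j,\zeta)&=\lambda D(u_j,\eta)+(1-\lambda)V_j+\lambda^2\|u_j-c(\eta)\|^2\\
&\le\bigl(1-\lambda(1-\theta)+\lambda^2\theta\bigr)V_j=(1-\lambda^2)V_j.
\end{aligned}
$$

This is the required inequality. □

For $x\in C$, put $\rho(x)=\sup_m\|T^mx-x\|\in[0,\infty]$.

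**Theorem 3.5.** *Let $T:C\to C$ be a Lipschitzian mapping with a bounded orbit, and assume (a) or (b). Then the sequence $\{x_n\}$ generated by (2) converges strongly to a point $p\in F(T)$, and*

$$\|p-x_0\|\le\Lambda\min\{\operatorname{dist}(x_0,F(T)),\ \rho(x_0)\}.\tag{8}$$

*If $\kappa=1$, then $p$ is the unique point of $F(T)$ nearest to $x_0$.*

**Proof.** Put $\delta_j=\|u_{j+1}-u_j\|$ for $j\ge0$, and let $b\in(\gamma,1)$. We have $2\delta_0^2+V_1=G(x_0,\xi_1)$. By Lemma 3.4 and induction,

$$2\sum_{j=0}^mb^{-j}\delta_j^2+b^{-m}V_{m+1}\le G(x_0,\xi_1)\qquad(m\ge0).$$

The Cauchy–Schwarz inequality gives $(\sum_j\delta_j)^2\le G(x_0,\xi_1)/(2(1-b))$. So $\{u_j\}$ converges to some $p\in C$. Letting $b\downarrow\gamma$, we get

$$\|p-x_0\|^2\le\tfrac12\Lambda^2G(x_0,\xi_1).\tag{9}$$

Since $V_j\to0$, it follows from (7) that $Tp=p$.

For $q\in F(T)$, we have $\hat q\in E$, and hence $G(x_0,\xi_1)\le2\|x_0-q\|^2$. If $\rho(x_0)<\infty$, Lemma 3.1 gives $\eta\in E$ with $D(x_0,\eta)\le\rho(x_0)^2$, and hence $G(x_0,\xi_1)\le G(x_0,\eta)\le2\rho(x_0)^2$. Thus (9) implies (8).

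We next prove that $x_n\to p$. Write $V_{n,j}=V(\xi_{n,j})$. For $1\le j\le n$,

$$2\|u_{n,j+1}-u_{n,j}\|^2\le G(u_{n,j},\xi_{n,j+1})\le G(u_{n,j},\xi_{n,j})=V_{n,j}.$$

If $1\le i\le j\le l_n$, the definition of $l_n$ gives $V_{n,j}\le a^{j-i}V_{n,i}$. Therefore

$$\|x_{n+1}-u_{n,i}\|\le\frac{\sqrt{V_{n,i}}}{1-\sqrt a}\qquad(1\le i\le l_n).\tag{10}$$

Let $i\in\mathbf N$ be such that $V_j>0$ for all $1\le j<i$. For these $j$, we have $V_{j+1}\le\gamma V_j<aV_j$. By Lemma 3.3, $l_n\ge i$ for all large $n$. So (10) yields

$$\limsup_{n\to\infty}\|x_{n+1}-p\|\le\|u_i-p\|+\frac{\sqrt{V_i}}{1-\sqrt a}.$$

If all $V_j$ are positive, we let $i\to\infty$. Otherwise we take the first $i$ with $V_i=0$; then $u_i=p$ by Lemma 3.4. In both cases $x_n\to p$.

Finally, let $\kappa=1$. Then $\Lambda=1$ and $\gamma=0$. So $p=u_1$, and $p$ is a nearest fixed point by (8). If $q$ is any nearest fixed point, then

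$$G(x_0,\hat q)=2\|x_0-u_1\|^2\le G(x_0,\xi_1).$$

By Lemma 2.1(i), $\hat q=\xi_1$, that is, $q=p$. □

If $k_m=1$ for all $m$, the cuts do not involve the last coordinate. In case (a), all $V(\xi_{n,j})$ then vanish, and $x_{n+1}=w_n$ is the metric projection of $x_0$ onto

$$\{z\in C\mid\|y_i-z\|\le\|w_i-z\|\text{ for all }i<n\}.$$

Thus (2) reduces to the shrinking form [15] of (1), applied to powers of $T$. For a uniformly $k$-Lipschitzian mapping with $1\le k<\sqrt2$, the constant in (8) in case (a) is $\Lambda=k^2/(2-k^2)$. We do not know whether the bound $\kappa<2$ is optimal in case (a).

As an application of (8), we show that finitely many values of $T$ per step suffice for all $k<\pi/2$. The procedure is an exhaustive search modelled on Ekeland's variational principle [3], and we make no claim about its efficiency.

**Theorem 3.6.** *Let $T:C\to C$ be uniformly $k$-Lipschitzian with $1\le k<\pi/2$ and have a bounded orbit. Let $\Lambda$ be as in case (b) with $\kappa=k^2$. Let $\{v_i\}_{i\in\mathbf N}$ list, with repetitions allowed, all points obtained from $v_1=x_0\in C$ by finitely many applications of $T$ and of the midpoint operation. Put*

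$$\rho_n(v)=\max_{m\le n}\|T^mv-v\|,\qquad g_{n,j}(i)=2^{-j}\bigl(i+\lceil2^{j+1}\Lambda\rho_n(v_i)\rceil\bigr).$$

*For $n\in\mathbf N$, let $i_{n,0}=1$. For $j=1,\dots,n$, let $i_{n,j}$ be the least minimizer of $g_{n,j}(i)+\|v_i-v_{i_{n,j-1}}\|$ over $1\le i\le n$. Then $z_n=v_{i_{n,n}}$ converges strongly to a fixed point of $T$.*

**Proof.** The closure $C'$ of $\{v_i\}$ is convex and $T$-invariant. All orbits of $T$ are bounded, so $\rho$ is finite and $(k+1)$-Lipschitz. Define $g_j(i)$ as $g_{n,j}(i)$ with $\rho$ in place of $\rho_n$. Since $\rho_n\uparrow\rho$, we have $g_{n,j}(i)\le g_j(i)$, with equality for large $n$ when $i$ and $j$ are fixed.

Let $i_0=1$, and let $i_j$ be the least minimizer of $g_j(i)+\|v_i-v_{i_{j-1}}\|$ over $\mathbf N$. Because $g_{n,j}(i)\ge2^{-j}i$, only a finite set of indices, independent of $n$, can compete at level $j$ once $i_{n,j-1}=i_{j-1}$. By induction on $j$, we have $i_{n,j}=i_j$ for all large $n$.

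The numbers $g_{n,j}(i)$ are nonincreasing in $j$. Comparison with the index $i_{n,j-1}$ therefore gives

$$g_{n,j}(i_{n,j})+\|v_{i_{n,j}}-v_{i_{n,j-1}}\|\le g_{n,j-1}(i_{n,j-1})\qquad(2\le j\le n).\tag{11}$$

Put $b_j=g_j(i_j)$. Summing (11), we get $\|z_n-v_{i_j}\|\le b_j$ for each $j$ and all large $n$. Letting $n\to\infty$ in (11), we get $b_j+\|v_{i_j}-v_{i_{j-1}}\|\le b_{j-1}$. So $b_j$ decreases to some $b\ge0$, and $v_{i_j}$ converges to some $p\in C'$. Since $b_j\ge2\Lambda\rho(v_{i_j})$, we have $b\ge2\Lambda\rho(p)$.

On the other hand, $b_j\le g_j(i)+\|v_i-v_{i_{j-1}}\|$ for every $i$. Hence $b\le2\Lambda\rho(v)+\|v-p\|$ for every $v=v_i$, and by continuity for every $v\in C'$. Theorem 3.5, applied on $C'$ with starting point $p$, gives a fixed point $q\in C'$ with $\|q-p\|\le\Lambda\rho(p)$. Taking $v=q$, we obtain

$$2\Lambda\rho(p)\le b\le\Lambda\rho(p).$$

Thus $\rho(p)=b=0$. It follows that $Tp=p$ and $z_n\to p$. □

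The following variant of Baillon's example [1] shows that Theorems 3.5(b) and 3.6 fail at $k=\pi/2$, even for mappings which have fixed points.

**Example 3.7.** Let $H$ have an orthonormal basis $\{f_i\}_{i\ge0}$, and let $C$ be its closed unit ball. Let $S$ be the linear isometry with $Sf_0=f_0$ and $Sf_i=f_{i+1}$ for $i\ge1$. Define $T0=f_1$ and

$$Tx=\cos\Bigl(\frac{\pi\|x\|}2\Bigr)f_1+\sin\Bigl(\frac{\pi\|x\|}2\Bigr)\frac{Sx}{\|x\|}\qquad(x\ne0).$$

The derivative of $T$ stretches the radial direction by $\pi/2$ and the tangential directions by $\sin(\pi\|x\|/2)/\|x\|\le\pi/2$, and their images are orthogonal. So $T$ is $\pi/2$-Lipschitz. It maps $C$ into the unit sphere, where it agrees with $S$. Hence $T^m=S^{m-1}T$ is $\pi/2$-Lipschitz for all $m\in\mathbf N$, and $F(T)=\{f_0,-f_0\}$.

Take $x_0=0$. The set $C\cap f_0^\perp$ is closed, convex and $T$-invariant, and its distance from $F(T)$ is $1$. No method whose iterates remain in this set can approach a fixed point. This applies to the procedure of Theorem 3.6, whatever constant $\Lambda$ is used.

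It also applies to (2), for either choice of $Q_n$ and any $a$. Indeed, the reflection $U$ in $f_0^\perp$ commutes with $T$, so $(z,s)\mapsto(Uz,s)$ preserves $Q_n$. It preserves $C_n$ as long as the earlier points $w_i,y_i$ lie in $f_0^\perp$, and it preserves $G(u,\cdot)$ for $u\in f_0^\perp$. By induction and the uniqueness in Lemma 2.1(i), all $u_{n,j}$ lie in $f_0^\perp$.

## 4. Strong convergence theorem for Lipschitzian semigroups

Let $\mathcal S=\{T(s)\mid s\ge0\}$ be a family of self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and $s\mapsto T(s)x$ is continuous for each $x\in C$. We call $\mathcal S$ a Lipschitzian semigroup if there is a continuous function $k:[0,\infty)\to[1,\infty)$ with

$$\|T(s)x-T(s)y\|\le k(s)\|x-y\|\qquad(x,y\in C,\ s\ge0).$$

Let $F(\mathcal S)$ be its set of common fixed points, and put

$$\kappa_t=\frac1t\int_0^tk(s)^2\,ds,\qquad\kappa=\liminf_{t\to\infty}\kappa_t,\qquad\mu_t(y)=\frac1t\int_0^t\widehat{T(s)y}\,ds,$$

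$$A_n=\overline{\operatorname{co}}\{\mu_t(y)\mid y\in C,\ t>n\}.$$

With these data, conditions (a) and (b) and the quantities $\Lambda,a,l_n$ are defined as in Section 3. Let $\{(j_n,t_n)\}_{n\ge0}$, with $j_n\le n+1$, run infinitely often through every pair consisting of a positive integer and a positive rational number. Generate $\{x_n\}$ by (2), with

$$y_n=T(t_n)w_n,\qquad C_{n+1}=\{\xi\in C_n\mid D(y_n,\xi)\le k(t_n)^2D(w_n,\xi)\}.\tag{12}$$

In case (a), this scheme evaluates no integral of an orbit.

**Theorem 4.1.** *Let $\mathcal S$ be a Lipschitzian semigroup on $C$ with a bounded orbit, and assume (a) or (b). Then $\{x_n\}$ converges strongly to a point $p\in F(\mathcal S)$ with*

$$\|p-x_0\|\le\Lambda\operatorname{dist}(x_0,F(\mathcal S)).$$

*If $\kappa=1$, then $p$ is the unique point of $F(\mathcal S)$ nearest to $x_0$.*

**Proof.** Put $A=\bigcap_nA_n$. Let $K$ be the set of $\xi\in\widehat C$ such that $D(T(h)w,\xi)\le k(h)^2D(w,\xi)$ for all $w\in C$ and $h\ge0$. We verify the counterparts of Lemmas 3.1–3.3.

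Let $\tau_\nu\to\infty$, and suppose that $\Delta_\nu=D(u,\mu_{\tau_\nu}(v_\nu))$ has upper limit at most $R$. For large $\nu$, there is $s\in[0,\sqrt{\tau_\nu}]$ with $\|T(s)v_\nu-u\|^2\le\sqrt{\tau_\nu}\,\Delta_\nu$. After replacing $(v_\nu,\tau_\nu)$ by $(T(s)v_\nu,\tau_\nu-s)$, we may assume that $\|v_\nu-u\|^2/\tau_\nu\to0$. For $\tau_\nu>h$,

$$D(T(h)w,\mu_{\tau_\nu}(v_\nu))\le\frac1{\tau_\nu}\int_0^h\|T(h)w-T(l)v_\nu\|^2\,dl+k(h)^2D(w,\mu_{\tau_\nu}(v_\nu)).$$

The first term on the right tends to $0$, because $k$ and $T(\cdot)u$ are bounded on $[0,h]$. So each weak cluster point $\eta$ of $\{\mu_{\tau_\nu}(v_\nu)\}$ lies in $K\cap A$ and satisfies $D(u,\eta)\le R$. This is the counterpart of Lemma 3.1.

Next, let $\xi\in A$, $z=c(\xi)$ and $\tau\ge1$. Put $r^2=\inf_{w\in C}D(z,\mu_\tau(w))$ and suppose that $r>0$. The mapping $\Phi(w)=T(\cdot)w-z$ from $C$ into $L^2([0,\tau],ds/\tau;H)$ is $\sqrt{\kappa_\tau}$-Lipschitz, and $\|\Phi(w)\|\ge r$. With $e=\Phi(z)/\|\Phi(z)\|$, Lemma 2.2 gives

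$$\frac{\pi^2r^2}4\le\kappa_\tau\|w-z\|^2+\frac{\pi r}\tau\int_0^\tau(e(s),T(s)w-z)\,ds\qquad(w\in C).\tag{13}$$

Let $y\in C$, $t>n\ge\tau$, $\zeta=\mu_t(y)$ and $\Delta=D(z,\zeta)$. The integral of $\|T(l)y-z\|$ over any subinterval of $[0,t]$ of length $\tau$ is at most $\sqrt{\tau t\Delta}$. Using $T(t+l)=T(\tau)T(t-\tau+l)$, we get, for $0\le s\le\tau$,

$$
\begin{aligned}
\Bigl\|\int_0^tT(s+l)y\,dl-tc(\zeta)\Bigr\|&=\Bigl\|\int_0^s\bigl(T(t+l)y-T(l)y\bigr)\,dl\Bigr\|\\
&\le(1+k(\tau))\sqrt{\tau t\Delta}+\tau\|T(\tau)z-z\|\le B\sqrt t\,(1+\Delta),
\end{aligned}
$$

where $B=\tau(1+k(\tau)+\|T(\tau)z-z\|)$. Averaging (13) over $w=T(l)y$, $0\le l\le t$, gives (6) with $\kappa_\tau$ in place of $\kappa_N$ and $\bar e=\frac1\tau\int_0^\tau e(s)\,ds$. That inequality extends to $A_n$. Taking $\zeta=\xi$ and letting $n\to\infty$, we obtain $\pi^2r^2/4\le\kappa_\tau V(\xi)$. The counterpart of Lemma 3.2 follows by letting $\tau\to\infty$ along a sequence for which $\kappa_\tau\to\kappa$.

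The proof of Lemma 3.3 now shows that the scheme is well defined and that $\xi_{n,j}\to\xi_j$ for each $j$. By (12), it also gives

$$\|T(s)u_j-u_j\|^2\le(k(s)^2-1)V_j\tag{14}$$

for every positive rational $s$, and hence for every $s\ge0$ by continuity. In particular, $D(u_j,\mu_t(u_j))\le(\kappa_t-1)V_j$ for all $t>0$. So Lemma 3.4 holds with the same proof.

As in Theorem 3.5, $u_j$ converges to a point $p$ satisfying (9), and $V_j\to0$. By (14), $p\in F(\mathcal S)$. The remaining part of the proof of Theorem 3.5 uses only Lemmas 2.1, 3.3 and 3.4 and the inclusion $\hat q\in K\cap A$ for fixed points $q$. It gives $x_n\to p$, the distance estimate, and the assertion for $\kappa=1$. □
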